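# On the limits of superlinear convergence for the modified Polak–Ribière–Polyak method with the standard Armijo line search

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Zhou [ANZIAM J., 55 (2014) E79–E89] showed that the modified Polak–Ribière–Polyak method with the standard Armijo line search is R-linearly convergent at a minimizer with positive definite Hessian. We ask when this can be improved to Q-superlinear convergence. For a real analytic function and all but countably many values of the trial step parameter, we bound the Q-factor at such a minimizer away from zero, for almost every pair of starting point and initial direction. The bound extends to every stationary point whose Hessian is not a positive multiple of a proper orthogonal projection. This exception is necessary. Take a smooth manifold of minimizers with Hessians of that form, such as a hypersurface with positive curvature in the normal direction. Under explicit conditions on this curvature and the line search parameters, the method converges Q-superlinearly from every nearby point off the manifold, with error of exact order $\gamma^{k^2/2+O(k)}$ for an explicit $\gamma\in(0,1)$.

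*Subject class:* 90C30, 65K05

*Keywords:* conjugate gradients; Armijo line search; superlinear convergence; lower bound; non-isolated minimizers

## Contents

1. Introduction
2. Convergence properties near a manifold of minimizers
3. A lower bound at other stationary points
4. Examples
5. Conclusions

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be a smooth function with gradient $g$, and write $g_k=g(x_k)$. To solve

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

the modified Polak–Ribière–Polyak (MPRP) method of Zhang et al. [11] starts from $d_0=-g_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-g_k+\beta_kd_{k-1}-\theta_ky_{k-1}\quad(k\ge1), \tag{2}$$

$$\beta_k=\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2},\qquad \theta_k=\frac{g_k^Td_{k-1}}{\|g_{k-1}\|^2},\qquad y_{k-1}=g_k-g_{k-1}. \tag{3}$$

It stops if a gradient vanishes. Whatever the step sizes,

$$g_k^Td_k=-\|g_k\|^2. \tag{4}$$

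Li and Zhou [7] combined the method with the following Armijo line search. Fix $\rho,\delta\in(0,1)$ and $\tau>0$, and call the numbers $\tau\rho^j$, $j\ge0$, *multipliers*. The step size is $\alpha_k=\lambda_k|g_k^Td_k|/\|d_k\|^2$, where $\lambda_k$ is the largest multiplier for which

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta\alpha_kg_k^Td_k. \tag{5}$$

They proved that $g_k\to0$ when the level set is bounded and $g$ is Lipschitz. They also proved that convergence to a point with positive definite Hessian is R-linear.

Faster convergence of conjugate gradient methods is usually obtained by restarting. Li and Tian [6] proved $n$-step quadratic convergence of a restarted MPRP method on strongly convex functions. Without restarts, the closest lower bounds are those of Crowder and Wolfe [2] and Powell [9]. Powell showed that, on a convex quadratic and from an arbitrary initial descent direction, the classical method either terminates or converges only linearly. These bounds, like the worst cases of Das Gupta et al. [4], concern exact line searches. Superlinear convergence is known for secant step sizes on two-dimensional quadratics [1], and for second order methods near manifolds of minimizers [10]. We know of no such result for an unrestarted conjugate gradient method that only backtracks from a trial step like the one above.

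We study which Hessians allow the method (2)–(5) to converge Q-superlinearly. Like Powell, we allow other initial directions. A pair $(x_0,d_0)$ is *admissible* if $g_0\ne0$ and (4) holds for $k=0$.

For analytic functions, and apart from resonant values of $\tau$ and a null set of admissible pairs, the limiting Hessian must be singular with exactly one non-zero eigenvalue, possibly repeated. So the hypothesis of Li and Zhou's rate theorem is itself an obstruction. For Hessians of the exceptional form we give conditions under which the usual start $d_0=-g_0$ is superlinear. The line search then returns the same multiplier at every iteration, and the angle between $d_k$ and $-g_k$ adjusts itself until the step is asymptotically exact.

Section 2 proves this superlinear convergence with matching upper and lower bounds. Section 3 proves the lower bound for the other Hessians, and Section 4 gives three examples.

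## 2 Convergence properties near a manifold of minimizers

We first put the iteration in normalized form. Set

$$\epsilon_k=\|g_k\|,\qquad q_k=\frac{\epsilon_{k+1}}{\epsilon_k},\qquad e_k=\frac{g_k}{\epsilon_k},\qquad v_k=-\frac{d_k}{\epsilon_k}=e_k+a_k .$$

By (4), $a_k\perp e_k$ and $\alpha_k=\lambda_k/(1+\|a_k\|^2)$. Let $B_k$ be the mean of $\nabla^2f$ over the segment $[x_k,x_{k+1}]$, so that $y_k=\alpha_kB_kd_k$. Then (2) and (3) give

$$q_ke_{k+1}=e_k-\alpha_kB_kv_k, \tag{6}$$

$$a_{k+1}=K_{k+1}e_{k+1},\qquad K_{k+1}=\alpha_k\,(B_kv_kv_k^T-v_kv_k^TB_k). \tag{7}$$

The matrix $K_{k+1}$ is skew-symmetric, with spectral norm at most $2\tau\|B_k\|$. Every trial step has length at most $\tau\epsilon_k$. By Taylor's theorem, a multiplier $\lambda'$ passes the test (5) exactly when

$$\lambda'\,v_k^T\nabla^2f(\zeta)v_k/\|v_k\|^2\le2(1-\delta), \tag{8}$$

where $\zeta$ is a certain point of the trial segment. Hence, when $x_{k-1}$ and $x_k$ are near a given stationary point, $K_k$ and $a_k$ are bounded and $\lambda_k$ takes finitely many values. In particular,

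$$\|x_{k+1}-x_k\|/\epsilon_k=\lambda_k/\|v_k\|\quad\text{lies between two positive constants.} \tag{9}$$

This section uses the following assumption.

**Assumption 1.**

1. The function $f$ is $C^\infty$ near $\bar x$, and $g$ vanishes on a smooth submanifold $M\ni\bar x$ with $0<\dim M<n$. For $p\in M$ we have $\nabla^2f(p)=L(p)\Pi(p)$, where $L(p)>0$ and $\Pi(p)$ is the orthogonal projection onto the normal space of $M$.
2. The derivative of $L$ along $M$ does not vanish at $\bar x$.
3. The parameters satisfy $2\rho(1-\delta)<1$, as they do whenever $\rho\le1/2$.

For instance, part 1 holds for $f=\frac12h^2$ at any regular zero of a smooth scalar function $h$ of $n\ge2$ variables, with $L=\|\nabla h\|^2$.

Let $\lambda$ be the largest multiplier such that $\Lambda:=\lambda L(\bar x)\le2(1-\delta)$. Let $p_k$ be the point of $M$ nearest to $x_k$, and put

$$\Pi_k=\Pi(p_k),\quad \Lambda_k=\lambda L(p_k),\quad \omega_k=\frac{\Lambda_k}{1+\|a_k\|^2},\quad r_k=\omega_k-1,\quad m_k=\epsilon_k+\|\Pi_ka_k\|.$$

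The next lemma describes one iteration.

**Lemma 2.** *Let part 1 of Assumption 1 hold. Uniformly for $x_k\notin M$ near $\bar x$ and $\|a_k\|\le1$, the left side of (8) equals $(\lambda'/\lambda)(\omega_k+O(m_k))$. If also $\lambda_k=\lambda$ and $m_k/|r_k|$ is sufficiently small, then $g_{k+1}\neq0$ and*

$$q_ke_{k+1}=-r_ke_k+O(m_k),\qquad \|a_{k+1}\|=\omega_k\|a_k\|+O(m_k/|r_k|),\qquad m_{k+1}=O(\epsilon_k). \tag{10}$$

**Proof:** We have $g_k=L(p_k)(x_k-p_k)+O(\|x_k-p_k\|^2)$. Hence $\|x_k-p_k\|=O(\epsilon_k)$ and $\Pi_ke_k=e_k+O(\epsilon_k)$, so $\Pi_kv_k=e_k+O(m_k)$. On every trial segment the Hessian is $L(p_k)\Pi_k+O(\epsilon_k)$. This proves the statement about (8).

If $\lambda_k=\lambda$, the same estimates give $\alpha_kB_kv_k=\omega_ke_k+O(m_k)$. Now (6) gives the first relation in (10), whence $e_{k+1}=\pm e_k+O(m_k/|r_k|)$. By (7),

$$K_{k+1}=\omega_k(e_ka_k^T-a_ke_k^T)+O(m_k),$$

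and applying this matrix to $e_{k+1}$ gives the second relation.

Substituting $B_k=L(p_k)\Pi_k+O(\epsilon_k)$ in (7) shows that $\Pi_kK_{k+1}\Pi_k=O(\epsilon_k)$. Moreover, $\epsilon_{k+1}$, $\Pi_{k+1}-\Pi_k$ and $e_{k+1}-\Pi_{k+1}e_{k+1}$ are all $O(\epsilon_k)$. Thus $\Pi_{k+1}a_{k+1}=O(\epsilon_k)$, which proves the third relation. ∎

So an overshooting step, with $\omega_k>1$, lengthens $a_k$ and thereby reduces the next step size. This feedback produces the following rate.

**Theorem 3.** *Let Assumption 1 hold, with $1<\Lambda<2(1-\delta)$. Let $x_0\notin M$ be sufficiently close to $\bar x$. Take $d_0=-g_0$, or any admissible $d_0$ with $\|d_0+g_0\|\le\|g_0\|^3$. Then the method does not terminate, $\lambda_k=\lambda$ for all $k$, and $x_k$ converges Q-superlinearly to a point $x^*\in M$. More precisely, there are $c_1,c_2>0$, depending on the start, such that*

$$\lim_{k\to\infty}\frac{\|x_k-x^*\|}{c_2^{\,k}\,\gamma^{k^2/2}}=c_1,\qquad \gamma=\frac{2}{\lambda L(x^*)}-1\in(0,1). \tag{11}$$

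**Proof:** *Every step overshoots.* Fix $\vartheta\in(\Lambda-1,1)$ and $c=(2-\Lambda)/4$. We show by induction that (10) applies at every index $j$ and that

$$\lambda_j=\lambda,\qquad 0<q_j\le\min\{\vartheta,2r_j\},\qquad r_{j+1}\ge cr_j>0. \tag{12}$$

The implied constants in this induction depend on neither the index nor the start. Note that $m_0=O(\epsilon_0)$, and that $r_0\to\Lambda-1$ as $x_0\to\bar x$.

Suppose the claim holds for $j<k$. Then $\epsilon_j\le\vartheta^j\epsilon_0$ for $j\le k$, so $\|x_k-x_0\|=O(\epsilon_0)$ and $\Lambda_k$ is as close to $\Lambda$ as we wish. Since $r_k>0$, we have $\|a_k\|^2<\Lambda_k-1<1$. For $k\ge3$,

$$m_k=O(\epsilon_{k-1}),\qquad \epsilon_{k-1}\le4r_{k-2}r_{k-3}\,\epsilon_{k-3}\le4c^{-5}r_k^2\,\epsilon_{k-3}.$$

For $k<3$, we have $m_k=O(\epsilon_0)$ and $r_k\ge c^2r_0$. In both cases

$$m_k=O(\epsilon_0\vartheta^kr_k^2).$$

Now $1<\omega_k\le\Lambda_k$ and $\Lambda<2(1-\delta)<1/\rho$. By Lemma 2, the line search rejects every multiplier above $\lambda$ and accepts $\lambda$. The same lemma gives

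$$q_k=r_k\bigl(1+O(\epsilon_0\vartheta^k)\bigr),\qquad \|a_{k+1}\|=(1+r_k)\|a_k\|+O(\epsilon_0\vartheta^kr_k). \tag{13}$$

Since $\Lambda_{k+1}=\Lambda_k+O(m_k)$ and $\Lambda_k=\omega_k(1+\|a_k\|^2)$, it follows that

$$r_{k+1}=r_k\bigl(\gamma_k+O(\epsilon_0\vartheta^k)\bigr),\qquad \gamma_k=\frac{1-\omega_k\|a_k\|^2}{1+\omega_k^2\|a_k\|^2}. \tag{14}$$

Here $\omega_k\|a_k\|^2=\Lambda_k-\omega_k<\Lambda_k-1$, so $\gamma_k\ge(2-\Lambda_k)/3$. For $x_0$ close to $\bar x$, (13) and (14) give (12) for $j=k$.

It follows that $x_k$ converges to some $x^*\in M$. By (13), the bounded sequence $\|a_k\|$ is increasing up to summable errors. So it has a limit $a^*$, and $r_k$ has a limit $r^*$ with $r^*a^*=0$. Also, for a constant $C_0>0$ independent of $N$ and of the start,

$$a^*\ge\|a_N\|-C_0\epsilon_0\quad\text{for all }N. \tag{15}$$

*The limit $a^*$ is positive.* Write $p=p_0$ and $r=\Lambda_0-1$. By part 2 of Assumption 1, there is a unit tangent vector $\xi$ at $p$ for which $\chi=\partial_\xi L(p)/(2L(p)^2)$ is bounded below by a positive constant. Fix $N$, and let the implied constants now depend on $N$. For $k\le N$, (13) gives $a_k=O(\epsilon_0)$. Hence

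$$g_k=(-r)^kg_0+O(\epsilon_0^2),\quad d_k=-g_k+O(\epsilon_0^2),\quad x_k-p=(-r)^k(x_0-p)+O(\epsilon_0^2),$$

and so $\beta_k=r\Lambda_0+O(\epsilon_0)$ and $\theta_k=r+O(\epsilon_0)$.

If $u$ is a unit normal at $p$, then $u^T\Pi(\cdot)u$ attains its maximum $1$ at $p$. Differentiating $u^T\nabla^2f\,u=L\,u^T\Pi u$ along $M$ therefore gives $\nabla^3f(p)[\xi,u,u]=\partial_\xi L(p)$. As $\nabla^2f(p)\xi=0$, Taylor's theorem yields

$$\xi^Tg_k=\chi r^{2k}\epsilon_0^2+O(\epsilon_0^3).$$

Put $W_k=\epsilon_k\xi^Ta_k=-\xi^T(d_k+g_k)$. Then $W_0=O(\epsilon_0^3)$, and (2) gives

$$W_k=\beta_k(W_{k-1}+\xi^Tg_{k-1})+\theta_k\xi^Ty_{k-1}=r\Lambda_0W_{k-1}+\chi\Lambda_0r^{2k}\epsilon_0^2+O(\epsilon_0^3).$$

All the forcing terms are positive. Keeping only the first and dividing by $\epsilon_N$, we obtain

$$\|a_N\|\ge\chi r\Lambda_0^N\epsilon_0-O(\epsilon_0^2).$$

Choose $N$ so that $\chi r\Lambda_0^N\ge2C_0$ for all $x_0$ near $\bar x$, and then shrink the neighbourhood. By (15), $a^*>0$. Hence $r_k\to0$.

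*The rate.* The number $\gamma_k$ is a smooth function of $(\Lambda_k,r_k)$, with value $\gamma$ at $(\lambda L(x^*),0)$. By (14), $r_k$ decays geometrically, and then so does $\gamma_k-\gamma$. Thus (13) and (14) show that $q_k/\gamma^k$ converges geometrically to a positive limit. Finally, $\epsilon_k=\epsilon_0\prod_{j<k}q_j$ and

$$\|x_k-x^*\|\sim\|x_{k+1}-x_k\|=\lambda\epsilon_k/\|v_k\|,$$

where $\|v_k\|$ converges. This gives Q-superlinear convergence and (11). ∎

By (11), the Q-order is exactly one, and reaching accuracy $\varepsilon$ takes asymptotically $\sqrt{2\log\varepsilon/\log\gamma}$ iterations. Steepest descent with the same line search has $a_k=0$ throughout. Its ratio $q_k$ stays near $\Lambda-1$, so it converges only linearly.

The threshold $\Lambda=1$ is sharp. If $\Lambda<1$, fix $\vartheta\in(\max\{\Lambda,1-\Lambda\},1)$. For the same starts, $|r_k|$ is bounded away from zero, and Lemma 2 gives inductively $\lambda_k=\lambda$, $q_k\le\vartheta$ and $a_k=O(\epsilon_0\vartheta^k)$. Hence $q_k\to1-\lambda L(x^*)>0$.

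The derivative of $L$ also drives the self-stabilization of gradient descent with large steps [3, 8]. There the iterates move until the curvature suits the step size. Here that derivative only starts the feedback, and the step size changes to suit the curvature.

## 3 A lower bound at other stationary points

Now let $x^*$ be any stationary point, and put $A=\nabla^2f(x^*)$. We must exclude coincidences such as $\tau A=I$, where a trial step along $-g_k$ is asymptotically a Newton step.

**Assumption 4.** For all multipliers $\lambda,\lambda'$ and all non-zero eigenvalues $h,h'$ of $A$, with repetitions allowed, $\lambda+\lambda'\ne1/h+1/h'$.

For given $A$ and $\rho$, this excludes countably many values of $\tau$.

For a multiplier $\lambda$ and $b>0$, put $\alpha=\lambda/(1+b^2)$. Let $\mathcal C(\lambda,b)$ be the compact set of triples $(e,K,e')$ with the following properties. The matrix $K$ is skew-symmetric, of rank two and norm $b$. Its range $E$ is invariant under $A$. The unit vectors $e,e'\in E$ satisfy

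$$\alpha A(I+K)e=e,\qquad \alpha A(I-K)e'=e'. \tag{16}$$

Let $h_1\le h_2$ be the eigenvalues of $A$ on $E$. Taking determinants on $E$, either equation implies $(1-\alpha h_1)(1-\alpha h_2)+\alpha^2b^2h_1h_2=0$. Thus

$$1/\alpha=h_1+h_2-\lambda h_1h_2,\qquad b^2=(1-\lambda h_1)(\lambda h_2-1),\qquad \lambda h_1<1<\lambda h_2. \tag{17}$$

In particular, only finitely many of these sets are non-empty. We first show that every fast run follows one of them.

**Lemma 5.** *Let $f$ be $C^2$ near $x^*$, and let Assumption 4 hold. For every $\eta>0$ there is $c>0$ with the following property. If an infinite run has $\|x_k-x^*\|<c$ and $q_k<c$ for all large $k$, then there is a non-empty $\mathcal C(\lambda,b)$ such that, for all large $k$,*

$$\|x_k-x^*\|<\eta,\quad q_k<\eta,\quad \lambda_k=\lambda,\quad \operatorname{dist}\bigl((e_k,K_k,e_{k+1}),\mathcal C(\lambda,b)\bigr)<\eta. \tag{18}$$

**Proof:** Otherwise, for each $i$ there is a run that satisfies the hypothesis with $c=1/i$ and violates the conclusion. Passing to a subsequence, we may assume that $\liminf_k\|a_k\|$ and $\limsup_k\|a_k\|$ have limits $\underline b$ and $\overline b$ as $i\to\infty$. Discard the beginning of run $i$, so that the hypothesis holds throughout and $\|a_k\|$ stays within $1/i$ of the interval between its lower and upper limits.

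Pick any index $k=k(i)$ in each run, and pass to a subsequence along which the normalized quantities converge. Denote the limits at index $k$ by $\lambda,\alpha,e,v,a$, put $b=\|a\|$, and use primes at index $k+1$. By (6) and (7),

$$\alpha Av=e,\qquad \alpha'Av'=e',\qquad K'=ea^T-ae^T,\qquad a'=K'e'.$$

If $b=0$, then $\lambda Ae=e$, contrary to Assumption 4. So $K'$ has norm $b>0$ and range $E=\operatorname{span}\{e,v\}$. Therefore $b'\le b$, with equality only if $e'\in E$.

Suppose $b'=b$. Then $v,v',Av,Av'\in E$. If $v'$ were parallel to $v$, then $(v',e')=\pm(v,e)$, and so $a=K'e=-a$, which is false. Hence $E$ is invariant under $A$. Since $v=(I-K')e$ and $v'=(I+K')e'$, the formula for $b^2$ in (17) holds for both $\lambda$ and $\lambda'$. Subtracting gives

$$(\lambda-\lambda')\bigl(h_1+h_2-(\lambda+\lambda')h_1h_2\bigr)=0 .$$

The second factor equals $h_2>0$ if $h_1=0$, and is non-zero by Assumption 4 otherwise. So $\lambda'=\lambda$ and $(e,-K',e')\in\mathcal C(\lambda,b)$. In particular, $b$ belongs to a fixed finite set.

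If $\underline b<\overline b$, choose $t$ strictly between them and outside that finite set. For large $i$ we can choose $k(i)$ with $\|a_k\|\le t<\|a_{k+1}\|$. Then $b\le t\le b'\le b$, a contradiction. Hence $\underline b=\overline b$, and $b'=b=\overline b$ for every choice of indices.

Apply this also at the indices $k(i)-1$. The limit $K$ of $K_k$ then has as its range a plane containing $e$ and $v$, namely $E$. As $Ke=a=-K'e$, we get $K=-K'$. The indices were arbitrary. So, for large $i$, run $i$ has eventually constant multipliers and satisfies (18), contrary to its choice. ∎

Next we show that these patterns are unstable. The tool is an invariant cone, as in the standard proofs of stable manifold theorems.

**Lemma 6.** *Let $f$ be $C^3$ near $x^*$, let $A$ have two distinct non-zero eigenvalues, and let $\mathcal C=\mathcal C(\lambda,b)$ be non-empty. Let $Y$ be the set of pairs $(x_0,K_0)$, with $K_0$ skew-symmetric, such that the run with $d_0=-(I+K_0)g_0$ is infinite and satisfies (18) for all $k\ge0$. If $\eta$ is sufficiently small, then $Y$ has Lebesgue measure zero.*

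**Proof:** *Linearization.* Let $Q$ be the orthogonal projection onto the range of $I-\alpha A$. For $(e,K,e')\in\mathcal C$, put $T=I-\alpha A(I+K)$. We claim that there is $c_3>0$, uniform over $\mathcal C$, such that

$$z\perp e,\quad w=(I-e'e'^T)Tz\quad\Longrightarrow\quad Qw=w,\quad \|w\|\ge c_3\|Qz\|. \tag{19}$$

Both $T$ and $Q$ preserve $E$ and $E^\perp$, and $T=I-\alpha A$ on $E^\perp$. On $E$, the map $T$ is not zero, because $I+K$ is not the inverse of a symmetric map. So its kernel in $E$ is spanned by $e$. In the same way, $K$ determines $e'$ up to sign.

The vector $v'=(I-K)e'$ satisfies $T^Tv'=0$ and $v'^Te'=1$. Hence $e'$ is not in the range of $T$, and $(I-e'e'^T)T$ maps the line $E\cap e^\perp$ bijectively onto the line $E\cap e'^\perp$. Both lines lie in the range of $Q$. Indeed, if $h_1\ne0$, then (17) shows that $1/\alpha\notin\{h_1,h_2\}$. If $h_1=0$, then $e,e'\in AE$, so both lines lie in $\ker A$. Compactness of $\mathcal C$ now gives (19).

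Equation (6) reads $q_ke_{k+1}=G(e_k,K_k,B_k)$, where

$$G(e,K,B)=e-\frac{\lambda\|e\|^2}{\|e\|^2+\|Ke\|^2}\,B(I+K)e .$$

The map $G$ is odd in $e$. At a triple of $\mathcal C$, with $B=A$, its derivative in $e$ is $T$, because $\|Ke\|/\|e\|$ is maximal on $E$.

*An expanding cone.* Take two runs from $Y$, marking the second with tildes. Put

$$z_k=\pm\tilde e_k-e_k,\qquad D_k=\|\tilde x_k-x_k\|+\|\tilde K_k-K_k\|,$$

with the sign chosen to minimize $\|z_k\|$. Consider the condition

$$0<\|z_k\|\le\nu,\qquad \|Qz_k\|\ge\tfrac12\|z_k\|,\qquad D_k\le\nu\|z_k\|. \tag{20}$$

We choose $\nu$ small, and then $\eta\le\nu$ small. The implied constants below depend on neither. We show that (20) at $k$ implies (20) at $k+1$, with $\|z_{k+1}\|\ge2\|z_k\|$.

The step $\alpha_kd_k$ is homogeneous of degree one in $g_k$, and smooth in $(g_k,K_k)$ for $g_k\ne0$. So it is Lipschitz on bounded sets, and both $\tilde x_{k+1}-x_{k+1}$ and $\tilde B_k-B_k$ are $O(D_k)$. Since $K_{k+1}$ is a smooth function of $(e_k,K_k,B_k)$ that is even in $e_k$, we get $D_{k+1}=O(\|z_k\|)$.

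Take a triple $(e,K,e')\in\mathcal C$ within $\eta$ of $(e_k,K_k,e_{k+1})$. Subtract the values of $G$ for the two runs and project orthogonally to $e_{k+1}$. This gives

$$\pm\tilde q_k\,(I-e_{k+1}e_{k+1}^T)z_{k+1}=w+O(\nu\|z_k\|),\qquad w=(I-e'e'^T)Tz_k. \tag{21}$$

As $e_k^Tz_k=-\|z_k\|^2/2$, we have $e^Tz_k=O(\nu\|z_k\|)$. Since $Te=0$, (19) and (20) give $Qw=w$ and $\|w\|\ge c_3\|z_k\|/3$. Therefore (21) implies

$$\|z_k\|=O(\eta\|z_{k+1}\|).$$

For small $\eta$, this yields $\|z_{k+1}\|\ge2\|z_k\|$ and $D_{k+1}\le\nu\|z_{k+1}\|$.

It also yields $\tilde K_k-K_k=O(\eta)$. On the compact set $\mathcal C$, the line spanned by $e'$ is a continuous function of $K$. Hence $\|z_{k+1}\|\le\nu$ for small $\eta$. Then (21) shows that $z_{k+1}$ makes an angle $O(\nu)$ with $\pm w$, so $\|Qz_{k+1}\|\ge\|z_{k+1}\|/2$. This proves the implication. Since $z_k$ is bounded, (20) can never hold for two runs from $Y$.

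*Measure zero.* Let $(x_0,K_0)\in Y$, with nearby triple $(e,K,e')$. There is a vector $s$ of bounded length such that $As$ is a unit vector, orthogonal to $e$ and in the range of $Q$. If $h_1\ne0$, take $s\in E$. If $h_1=0$, take an eigenvector for a non-zero eigenvalue other than $h_2=1/\alpha$.

Let $\tilde x_0=x_0+t\tilde s$ and $\tilde K_0=K_0$, where $\|\tilde s-s\|\le\eta$. For all sufficiently small $t>0$,

$$z_0=\frac{t}{\epsilon_0}\bigl(As+O(\eta)\bigr),\qquad D_0=O(t),\qquad \epsilon_0=O(\eta).$$

So (20) holds at $k=0$, and $(\tilde x_0,K_0)\notin Y$. Thus no point of the section $\{x:(x,K_0)\in Y\}$ is a density point of that section. The set $Y$ is Borel, so the Lebesgue density theorem and Fubini's theorem complete the proof. ∎

To obtain the lower bound, we pull this null set back through the earlier iterations. Lee et al. [5] used this device for saddle points of gradient descent. Below, "almost every" refers to the $(2n-1)$-dimensional manifold of admissible pairs.

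**Theorem 7.** *Let $f$ be real analytic on $\mathbb R^n$, and let $x^*$ be a stationary point satisfying Assumption 4. Suppose that $\nabla^2f(x^*)$ is not of the form $L\Pi$ with $\tau L>1$ and $\Pi\ne0,I$ an orthogonal projection. Then there is $c>0$ such that the following holds for almost every admissible pair $(x_0,d_0)$. If the run is infinite and converges to a point $x_\infty$ with $\|x_\infty-x^*\|<c$, then*

$$\limsup_{k\to\infty}\frac{\|x_{k+1}-x_\infty\|}{\|x_k-x_\infty\|}\ge c. \tag{22}$$

*In particular, the condition on the form of the Hessian holds whenever it is positive definite.*

**Proof:** If (22) fails, then consecutive step lengths eventually have ratio $O(c)$. By (9), $q_k=O(c)$ for large $k$, so Lemma 5 applies when $c$ is small.

Suppose that $A$ does not have two distinct non-zero eigenvalues. By (17), a non-empty $\mathcal C(\lambda,b)$ would force $h_1=0$ and $\tau h_2>1$, which is the excluded case. So no run violates (22).

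Otherwise, choose $\eta$ so that Lemma 6 applies to each of the finitely many non-empty sets $\mathcal C(\lambda,b)$. A run violating (22) has $(x_k,K_k)$ in one of the null sets $Y$ for some $k$. For fixed $x$, the linear map $K\mapsto Kg(x)$ takes the skew-symmetric matrices onto $g(x)^\perp$. Each fibre meets $Y$ in a relatively open set, because the run depends on $K_0$ only through $K_0g_0$. By Fubini's theorem, the pairs $(x,-(I+K)g(x))$ with $(x,K)\in Y$ form a null set of admissible pairs.

There are countably many finite sequences of multipliers. So it suffices to show that one step with a fixed multiplier $\lambda$ pulls null sets back to null sets. Represent the search direction by any non-zero multiple $w$, and put $u=w/\|w\|$. The step is represented by

$$F(x,w)=\Bigl(x^+,\ \|w\|\bigl[I+\lambda(Buu^T-uu^TB)\bigr]g(x^+)\Bigr),\qquad x^+=x-\lambda uu^Tg(x),$$

where $B$ is the mean Hessian over $[x,x^+]$. This map is analytic on the connected set $\mathbb R^n\times(\mathbb R^n\setminus\{0\})$. It is enough to show that its Jacobian determinant is not identically zero, for then $F$ is a local diffeomorphism almost everywhere.

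Replacing $f$ by $t^{-2}(f(x^*+tx)-f(x^*))$ changes $F$ only by affine changes of coordinates. Letting $t\to0$, we may therefore assume that $f=\frac12x^TAx$. Then $(x,w)\mapsto(x^+,w)$ is a diffeomorphism of the dense open set where $\lambda u^TAu\ne1$. Choose $x^+$ so that $g=Ax^+$ is non-zero and not an eigenvector. It remains to find a regular point of

$$\varphi(u)=(u^Tg)Au-(u^TAg)u,$$

viewed as a map from the unit sphere to $g^\perp$.

Consider the vectors $z\in g^\perp$ that satisfy $\|z\|^2<-g^TAz$ and are not orthogonal to the eigenspace of the largest eigenvalue $h_{\max}$. They form a non-empty open subset of $g^\perp$. For such a $z$ and $t>h_{\max}$, put

$$w_t=(A-tI)^{-1}z,\qquad \psi(t)=g^Tw_t-\|w_t\|^2.$$

Then $\psi(t)\to-\infty$ as $t\downarrow h_{\max}$, while $t^2\psi(t)\to-g^TAz-\|z\|^2>0$ as $t\to\infty$. At a zero of $\psi$, the vector $u=w_t/\|w_t\|$ has $u^Tg=\|w_t\|$ and $u^TAg=t\|w_t\|$. Hence $\varphi(u)=z$. So the image of $\varphi$ has interior, and Sard's theorem gives a regular point. ∎

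The starts in Theorem 3 contain an open set of admissible pairs. Hence the exception in Theorem 7 cannot be removed.

## 4 Examples

All three examples use the parameters of the experiments in [7], namely $\rho=0.12$, $\delta=10^{-3}$ and $\tau=3$. We write points of the plane as $(s,t)$.

**1. A coercive quartic.** Let

$$f(s,t)=\tfrac12\bigl(s^2+\tfrac54t^2-1\bigr)^2 .$$

On the ellipse of minimizers, $L=4+\frac54t^2\in[4,5]$. Thus $\lambda=0.36$ and $\Lambda\in[1.44,1.8]$. Theorem 3 applies at every point of the ellipse except its four vertices, with $1/9\le\gamma\le7/18$.

**2. A singular quadratic.** Let $f(s,t)=t^2/4$, so that $\Lambda=3/2$. The relations $q_k=|r_k|$ and $\|a_{k+1}\|=\omega_k\|a_k\|$ are now exact. From $\|a_0\|=1/2$ they give

$$q_0,\dots,q_4\approx0.200,\ 0.103,\ 0.043,\ 0.016,\ 0.005 .$$

From $d_0=-g_0$ they give $q_k=1/2$ for all $k$. So part 2 of Assumption 1 cannot be omitted.

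**3. A positive definite quadratic.** Let $f(s,t)=s^2/12+t^2/3$, which satisfies Assumption 4. We show that the null set in Theorem 7 is not empty. Identify the plane with $\mathbb C$. For $u=\exp(i\phi)$,

$$\tau Au=\bigl(R(\phi)+iS(\phi)\bigr)u,\qquad R(\phi)=\tfrac54-\tfrac34\cos2\phi,\qquad S(\phi)=\tfrac34\sin2\phi .$$

Suppose that $d_k$ is parallel to $u$, that $g_k=\sigma(1+ia)u$ with $\sigma,a$ real, and that $\lambda_k=\tau$. By (6) and (7),

$$g_{k+1}=\sigma\bigl(1-R+i(a-S)\bigr)u,\qquad d_{k+1}=-(1+iS)g_{k+1}.$$

Start with $\phi=\phi_0$ and $a=S(\phi_{-1})$. The directions $d_k$ are then parallel to $\exp(i(-1)^k\phi_k)$ provided that, for all $k\ge0$,

$$\operatorname{Im}\Bigl[\bigl(1-R(\phi_k)+iS(\phi_{k-1})-iS(\phi_k)\bigr)\bigl(1+iS(\phi_k)\bigr)\exp\bigl(i(\phi_k+\phi_{k+1})\bigr)\Bigr]=0. \tag{23}$$

Put $\phi_k=\phi^*+\xi_k$, where $\phi^*=\frac12\arccos\frac13$, so that $R(\phi^*)=1$. The linear part of (23) is $-(9\xi_k+\xi_{k-1})/6$, which is an invertible map on bounded sequences $(\xi_k)_{k\ge0}$. By the implicit function theorem, every small $\xi_{-1}\ne0$ gives a uniformly small solution.

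The left side of (23) vanishes whenever $\xi_{k-1}=\xi_k=0$, whatever $\xi_{k+1}$ is. So the mean value theorem shows that every ratio $\xi_k/\xi_{k-1}$ is close to $-1/9$. Since $R(\phi_k)$ is close to $1$ but different from it, the multiplier $\tau$ is always accepted and no gradient vanishes. Finally $q_k=O(|\xi_{k-1}|)\to0$, so the run converges Q-superlinearly.

## 5 Conclusions

For analytic functions and non-resonant parameters, the R-linear rate of Li and Zhou cannot be improved to a Q-superlinear one, except on a null set of admissible pairs. The only Hessians that escape this lower bound are positive multiples of proper orthogonal projections. Under Assumption 1 and the condition $1<\Lambda<2(1-\delta)$, such Hessians do give Q-superlinear convergence from the usual start, at the exact rate (11).

Theorem 7 has two limitations. It does not show that the exceptional starting points form a null set when $d_0$ is fixed as $-g_0$, although Lemma 5 applies to those runs too. It also does not exclude multi-step or R-superlinear convergence.
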